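# A short proof of the Argyros–Khattri convergence theorem for inexact Newton methods

Claude

*Autonomous unpublished manuscript*

**MSC:** 65H10, 65J15

**Keywords:** Inexact Newton method; Banach space; Semilocal convergence; Majorizing sequence; Center-Lipschitz condition

## Abstract

We give a short, self-contained proof of the semilocal convergence theorem of Argyros and Khattri for the Inexact Newton Method (INM). The theorem concerns operators with Lipschitz derivative and residuals controlled by a power of the function value. It assumes a bound on the initial function value, and that a scalar majorizing sequence stays below the reciprocal of the center-Lipschitz constant. We observe that the last assumption by itself forces the increments of that sequence to decrease. This replaces the majorizing functions and comparison sequence that the original proof takes from Shen and Li, and it closes a gap in that proof. The convergence criteria and the error bound are unchanged. We make explicit the tacit requirement that the domain contain the ball in which the iteration takes place.

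## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $D\subseteq X$ be convex, and let $F:D\to Y$ be continuously Fréchet differentiable. We consider the equation

$$F(x)=0. \tag{1.1}$$

A semilocal theorem uses data near a starting point $x_0$ to show both that (1.1) has a solution and that an iteration converges to it. The model is Kantorovich's theorem for Newton's method [6]. When the linear equation in each Newton step is solved only approximately, one obtains the Inexact Newton Method (**INM**) [3].

> **Algorithm 1.** For $n=0,1,2,\dots$, given $x_n$ and a residual $z_n\in Y$, determine $w_n$ and $x_{n+1}$ from
> $$F'(x_n)w_n=-F(x_n)+z_n,\qquad x_{n+1}=x_n+w_n.$$

Write $\overline U(x,R)$ for the closed ball with center $x$ and radius $R$. Fix $x_0\in D$, constants $a,L_0,L>0$ and $\phi\in[0,1]$, and numbers $\eta_n\ge0$. Put $D_0=D\cap\overline U(x_0,1/L_0)$. The following conditions, called (**C**) below, are those of Argyros and Khattri [1].

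- $C_1$: $F'(x_0)$ has a bounded inverse and $\|F'(x_0)^{-1}F(x_0)\|\le a$.
- $C_2$: $\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|$ for $x,y\in D_0$.
- $C_2'$: $\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le L_0\|x-x_0\|$ for $x\in D_0$.
- $C_3$: $\|F'(x_0)^{-1}z_n\|\le\eta_n\|F'(x_0)^{-1}F(x_n)\|^{1+\phi}$ at each step.
- $C_4$: $\eta:=\sup_n\eta_n<1$.

Kantorovich-type theorems for (INM) were proved by Guo [5] and by Shen and Li [8]. Ferreira and Svaiter [4] treated a fixed relative residual tolerance, which corresponds to $\phi=0$, under a majorant condition. Argyros and Khattri [1, Theorem 3.1] used $C_2'$ to weaken the criterion of [8], and their theorem is the subject of this note. Related results use weak Lipschitz conditions [9] or restricted convergence domains [2]. We know those two papers from their abstracts, which announce extensions rather than shorter proofs.

The delicate point in the theorem is to turn the power bound $C_3$ into a linear bound at every step. This requires an upper bound on the increments of the majorizing sequence. In [1, (3.17)] that bound comes from the analysis of Shen and Li. It involves five auxiliary parameters, two majorizing functions, a second scalar sequence and a comparison of the two sequences [1, Definition 2.4, Lemma 2.7, Remark 2.6]. These results are quoted without proof. They also assume the Shen–Li criterion, which does not follow from the hypotheses of the theorem (Example 4.1).

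The present proof is simpler in three respects.

1. All of that material is replaced by one observation: if the increments fail to decrease once, they never decrease again, so the sequence is unbounded.
2. The linear residual bound then follows in one line at every step, and the first step needs no separate calculation.
3. The induction carries only two bounds on the current iterate. No nested balls or case distinctions are needed.

The rest of the argument is the classical majorization method [6,7]. The second inequality in (3.3) below is a rescaling of [1, (3.4)], and the inequality $\eta a^\phi\le\eta^{1/(1+\phi)}$ is used in [1] for the first step. In tracking the distance from $x_0$ together with the size of $F$, and in normalizing $F'(x_0)=I$, we follow Ferreira and Svaiter [4,10]. Our contribution is the monotonicity assertion of Lemma 2.1, which we have not seen used for this theorem, and the shorter proof that it permits.

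Section 2 treats the majorizing sequence, Section 3 proves the theorem, and Section 4 gives two examples concerning its hypotheses.

## 2. The majorizing sequence and its convergence

Set

$$c=\eta^{1/(1+\phi)},\qquad K=L(1+c),\qquad M=2\eta(1+c)^{-\phi}.$$

The majorizing sequence of [1] is given by $s_0=0$, $s_1=a(1+c)$ and

$$s_{n+2}=s_{n+1}+\frac{K(s_{n+1}-s_n)^2+M(s_{n+1}-s_n)^{1+\phi}}{2(1-L_0s_{n+1})}. \tag{2.1}$$

The convergence criterion is

$$s_n<\frac1{L_0}\qquad\text{for all } n\ge 1. \tag{2.2}$$

In terms of the scaled increments $u_n=(s_{n+1}-s_n)/(1+c)$, the recurrence (2.1) reads

$$u_0=a,\qquad u_{n+1}=\frac{p(u_n)}{1-L_0s_{n+1}},\qquad\text{where}\quad p(u)=\frac L2(1+c)^2u^2+\eta u^{1+\phi}. \tag{2.3}$$

**Lemma 2.1.** *If (2.2) holds, then $\{s_n\}$ increases to a limit $s^*\le1/L_0$ and $\{u_n\}$ decreases to $0$. In particular, $u_n\le a$ for all $n$.*

**Proof.** By (2.2) and (2.3), every $u_n$ is positive. Hence $\{s_n\}$ increases to a limit $s^*\le 1/L_0$, and $u_n\to0$. Suppose that $u_{m+1}\ge u_m$ for some $m$. Since $p$ and $\{s_n\}$ are increasing,

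$$u_{m+2}=\frac{p(u_{m+1})}{1-L_0s_{m+2}}\ge\frac{p(u_m)}{1-L_0s_{m+1}}=u_{m+1}.$$

Repeating this gives $u_n\ge u_m>0$ for all $n\ge m$, which contradicts $u_n\to0$. $\square$

## 3. Semilocal convergence of (INM)

Besides the fundamental theorem of calculus, we use only the Neumann series: a bounded operator $T$ on $X$ with $\|I-T\|\le\kappa<1$ is invertible, and $\|T^{-1}\|\le1/(1-\kappa)$.

**Theorem 3.1** (Argyros and Khattri). *Assume (**C**), (2.2) and*

$$a\,\eta^{1/(1+\phi)}\le1, \tag{3.1}$$

*and let $\overline U(x_0,s^*)\subseteq D$. Then the iterates of Algorithm 1 are well defined, lie in $\overline U(x_0,s^*)\subseteq\overline U(x_0,1/L_0)$, and converge to a solution $x^*$ of (1.1), with*

$$\|x_n-x^*\|\le s^*-s_n\qquad\text{for all } n\ge0. \tag{3.2}$$

**Proof.** Multiplying $F$ and the $z_n$ by $F'(x_0)^{-1}$ changes neither the hypotheses, the iterates nor the zeros. We may therefore assume that $F'(x_0)=I$. We show by induction that $x_n$ is defined and

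$$\|x_n-x_0\|\le s_n,\qquad \|F(x_n)\|\le(1-L_0s_n)u_n. \tag{3.3}$$

For $n=0$ this is $C_1$. Assume (3.3) for some $n$. Then $x_n\in D_0$, and Lemma 2.1 gives $\|F(x_n)\|\le u_n\le a$. By (3.1) we have $\eta a^\phi=c(ca)^\phi\le c$, so

$$\|z_n\|\le\eta\|F(x_n)\|^{1+\phi}\le c\|F(x_n)\|.$$

By $C_2'$, $\|I-F'(x_n)\|\le L_0s_n<1$. Thus $F'(x_n)$ is invertible, $w_n$ is defined, and

$$\|w_n\|\le\frac{(1+c)\|F(x_n)\|}{1-L_0s_n}\le(1+c)u_n=s_{n+1}-s_n. \tag{3.4}$$

Consequently $\|x_{n+1}-x_0\|\le s_{n+1}$, and the segment from $x_n$ to $x_{n+1}$ lies in $D_0$. Algorithm 1 gives

$$F(x_{n+1})=\int_0^1\bigl(F'(x_n+\tau w_n)-F'(x_n)\bigr)w_n\,d\tau+z_n.$$

Hence, by $C_2$, $C_3$, (3.4) and (2.3),

$$\|F(x_{n+1})\|\le\frac L2\|w_n\|^2+\eta u_n^{1+\phi}\le p(u_n)=(1-L_0s_{n+1})u_{n+1}.$$

This completes the induction.

By (3.4), $\sum_{k\ge n}\|w_k\|\le s^*-s_n$. So $\{x_n\}$ converges to a point $x^*\in\overline U(x_0,s^*)$ satisfying (3.2). Since $\|F(x_n)\|\le u_n\to0$, continuity gives $F(x^*)=0$. $\square$

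**Remark 3.2.** The inclusion $\overline U(x_0,s^*)\subseteq D$ is not printed in [1, Theorem 3.1], whose proof takes for granted that $F$ can be evaluated at the iterates and at their limit. Without some assumption of this kind the statement is false (Example 4.2). We use the inclusion only to know that these points belong to $D$. Since $D_0$ is convex, the same proof applies if one assumes that directly. The second derivative assumed in [1] is not needed.

**Remark 3.3.** Let $L_0\le L$. The tighter sequence $\{r_n\}$ of [1, Definition 2.2] is obtained by replacing $L$ with $L_0$ in the step $n=0$ of (2.3). The comparison in Lemma 2.1 remains valid, because this coefficient does not decrease from one step to the next. The integral estimate for $n=0$ needs only $C_2'$. Hence Theorem 3.1 also holds with $\{r_n\}$ and its limit in place of $\{s_n\}$ and $s^*$, in both the hypotheses and the conclusion.

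## 4. Numerical examples

Neither example is used in the proof. The first shows that the hypotheses of Theorem 3.1 do not imply the Shen–Li criterion. The second shows that a domain assumption is necessary.

**Example 4.1.** Let $X=Y=\mathbb R$, $D=[-3,3]$, $x_0=0$, $\phi=1$, $\eta_n=0.01$ and

$$F(x)=x-1+\frac{x^6}{4860}.$$

Conditions $C_1$, $C_2$ and $C_2'$ hold with $a=1$, $L=0.5$ and $L_0=0.1$. We have $c=0.1$, so (3.1) holds, and $p(u)=0.3125\,u^2$. If $0<u_k\le2^{-k}$ for all $k\le n$, then $s_{n+1}<2.2$ and

$$0<u_{n+1}\le\frac{0.3125}{0.78}\,u_n<\frac{u_n}2.$$

By induction, (2.2) holds and $s^*\le2.2$. Theorem 3.1 therefore applies for all residuals satisfying $C_3$.

The Shen–Li parameters, as given in [1, Definition 2.4], are $\theta=0.01$, $\lambda=1.111$ and $\sigma=0.55/1.00505>0.54$. Their majorizing function satisfies

$$\varphi_1(t)=\Bigl(\frac\sigma2+\theta\Bigr)t^2-(1+\theta)t+\lambda\ge0.28\,t^2-1.01\,t+1.111>0$$

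for all $t$, since the last quadratic has negative discriminant. Their criterion [1, (2.65)] requires $\varphi_1$ to have a zero, so it fails here.

**Example 4.2.** Keep the function and constants of Example 4.1, but take $D=[-1/2,1/2]$ and $z_n=0$. Conditions (**C**), (2.2) and (3.1) still hold. However, $x_1=1\notin D$, and $F<0$ throughout $D$.

## 5. Conclusions

Criterion (2.2) makes the majorizing sequence converge, and it also makes its increments decrease. Together with (3.1), the second fact supplies the linear residual bound at every step of (INM). Under (**C**) and the domain assumption, the Argyros–Khattri theorem then follows from one short induction, with no auxiliary majorizing function or comparison sequence.
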